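# A Short Convergence Proof for Decentralized Approximate Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Decentralized Approximate Newton (DEAN) methods of Wei, Qu, Wu, Wang, and Lu bring the nodes of a network to a common point near the minimizer of a sum of locally strongly convex functions. With linear coupling, they do so at an explicit linear rate. This paper gives a short proof of these results with no loss in any constant. The proof rests on one observation: the sum of the nodes' tangent planes rises at every iteration on a whole ball around the minimizer. This sum starts out horizontal and stays below the objective, so it converges, and its limit has a small slope. Boundedness, consensus, convergence, and the error bound thus follow from one inequality. The same inequality also gives linear convergence for nonlinear coupling.

**Index Terms:** Distributed optimization, second-order methods, Bregman monotonicity.

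## I. Introduction

A basic task in estimation and learning over networks is to minimize a sum of convex functions when each summand is known to one node and only neighbors can communicate. Second-order methods use local curvature to speed up this task.

One group of such methods reaches the exact minimizer by maintaining dual or tracking variables, as ESOM [3] and Newton–Raphson Consensus [4] do. A second group accepts a small error. It includes Network Newton [5], which works with a penalized objective, and the DEAN methods of Wei *et al.* [1], which discretize the Zero-Gradient-Sum (ZGS) flow of Lu and Tang [2].

The main theorem of [1] (Theorem 3 there) gives an explicit linear rate for DEAN and an explicit bound on the error of its limit. Two companion theorems give consensus and $\epsilon$-accuracy for general coupling functions. The only proof we know is the original one. Its central difficulty is that the ZGS flow keeps the sum of the local gradients at zero, while DEAN lets it drift. Accordingly, [1] proves descent of a Lyapunov function in two passes, estimates the drift at each iteration, sums these estimates by means of a further descent inequality, and transfers the result to the network average.

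In this paper, we follow a single affine function, the sum of the nodes' tangent planes. One differentiation shows that it rises on a ball of radius $r$ around the minimizer, where $r$ is large if the step-sizes are small. An affine function that starts out constant, rises on such a ball, and gains at most $V_0$ at the center has slope at most $V_0/r$. This is the error bound, and no separate analysis of the drift is needed. We obtain all three theorems of [1] under weaker step-size conditions.

Several ingredients come from earlier work. The Lyapunov function and the cancellation along links are due to [2]. The use of co-coercivity to bound the steps, and the change of variables that gives the explicit rate, are taken from [1]. Our key inequality is an instance of Bregman monotonicity [6]. For Fejér monotone sequences, exploiting monotonicity with respect to a ball is a classical idea associated with Raik; see [7, Ch. 5] and [8]. Optimizing over a ball of multipliers to bound a residual is likewise standard in primal–dual analysis. Our contribution is to show that DEAN has this monotonicity and that it replaces most of the earlier analysis. No result from these works is assumed.

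Section II states the problem and Section III recalls the algorithm. Section IV presents the results and compares the two proofs. Section V concludes, and the appendix contains the proofs.

### A. Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm, and $\preceq$ for the semidefinite order. Bold letters denote stacked vectors $\mathbf x=[x_1;\dots;x_N]\in\mathbb R^{nN}$. Such a vector is a *consensus* if its blocks are equal. The convex hull is written $\operatorname{conv}$, and $0^0=1$.

## II. Problem Formulation

### A. Preliminaries

A $C^2$ function $h:\mathbb R^n\to\mathbb R$ is *locally strongly convex* if its Hessian is positive definite everywhere, and hence uniformly so on compact sets. Suppose $cI\preceq\nabla^2h\preceq c'I$ on the segment from $x$ to $y$. Integration along the segment gives

$$\nabla h(y)-\nabla h(x)=A(y-x)\quad\text{with } A=A^T,\ \ cI\preceq A\preceq c'I,\tag{1}$$

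$$\frac c2\|y-x\|^2\le h(y)-h(x)-\nabla h(x)^T(y-x)\le\frac{c'}2\|y-x\|^2.\tag{2}$$

### B. Optimization on Networked Systems

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. Write $\lambda_2$ and $\lambda_{\max}$ for the smallest positive and the largest eigenvalue of its Laplacian. The problem is

$$\min_{x\in\mathbb R^n} f(x),\qquad f=\sum_{i\in\mathcal V}f_i.\tag{3}$$

Our three assumptions are those of [1].

**Assumption 1.** Every $f_i$ is $C^2$ and locally strongly convex, attains its minimum, and has a locally Lipschitz Hessian.

A strictly convex function on $\mathbb R^n$ that attains its minimum is coercive. Hence (3) has a unique solution $x^*$. Put $\mathbf x^*=[x^*;\dots;x^*]$.

## III. Decentralized Approximate Newton Methods

Each link $\{i,j\}$ carries a step-size $\alpha_{ij}=\alpha_{ji}>0$ and a coupling function $g_{ij}=g_{ji}:\mathbb R^n\to\mathbb R$.

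**Assumption 2.** Every $g_{ij}$ is $C^2$ and locally strongly convex.

Let $\phi_{ij}(\mathbf x)=\nabla g_{ij}(x_j)-\nabla g_{ij}(x_i)$. The DEAN iteration is

$$x_i^0=\arg\min f_i,\qquad x_i^{k+1}=x_i^k+\big(\nabla^2f_i(x_i^k)\big)^{-1}\sum_{j\in\mathcal N_i}\alpha_{ij}\phi_{ij}(\mathbf x^k).\tag{4}$$

## IV. Convergence Analysis

We first fix the constants. Define

$$D_i(z,x)=f_i(z)-f_i(x)-\nabla f_i(x)^T(z-x)\ge0,\qquad V(\mathbf x)=\sum_iD_i(x^*,x_i),\qquad V_0=V(\mathbf x^0).$$

**Assumption 3.** Every $D_i(x^*,\cdot)$ is coercive.

Assumptions 1–3 are in force from now on, and $\mathbf x^k$ is generated by (4). The sets $\mathcal C_i=\{x:D_i(x^*,x)\le V_0\}$ are compact and contain $x^*$. As in [1], choose constants, all positive except that $L_i$ may be zero, such that:

- on $\operatorname{conv}\mathcal C_i$, we have $\theta_iI\preceq\nabla^2f_i\preceq\Theta_iI$, and $\nabla^2f_i$ is $L_i$-Lipschitz;
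- on $\operatorname{conv}\bigcup_j\mathcal C_j$, we have $\bar\theta_iI\preceq\nabla^2f_i\preceq\bar\Theta_iI$;
- on $\operatorname{conv}(\mathcal C_i\cup\mathcal C_j)$, we have $\gamma_{ij}I\preceq\nabla^2g_{ij}\preceq\Gamma_{ij}I$.

Set $\theta=\min_i\theta_i$, $\Theta=\max_i\Theta_i$, and $\mu=\sum_i\bar\theta_i$. By (2),

$$\|x-x^*\|\le R_i:=\sqrt{2V_0/\theta_i}\qquad\forall x\in\mathcal C_i.\tag{5}$$

The object we study is the *tangent sum*

$$T(\mathbf x,z)=\sum_i\big[f_i(x_i)+\nabla f_i(x_i)^T(z-x_i)\big],\tag{6}$$

an affine function of $z\in\mathbb R^n$. Convexity and $\nabla f_i(x_i^0)=0$ give, for all $z$,

$$T(\mathbf x,z)\le f(z),\qquad T(\mathbf x,x^*)=f(x^*)-V(\mathbf x),\qquad T(\mathbf x^0,z)=f(x^*)-V_0.\tag{7}$$

We measure disagreement by

$$\Delta(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}e_{ij}(\mathbf x),\qquad e_{ij}(\mathbf x)=\alpha_{ij}\phi_{ij}(\mathbf x)^T(x_j-x_i)\ge0.\tag{8}$$

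This function is continuous. By (1) and connectedness, it vanishes exactly when $\mathbf x$ is a consensus.

Finally, let $w_i=\sum_{j\in\mathcal N_i}\alpha_{ij}\Gamma_{ij}$, and call a radius $r>0$ *admissible* if

$$\sigma:=\max_i\frac{w_i\big(\Theta_i+L_i(R_i+r)\big)}{\theta_i^2}<1.\tag{9}$$

**Lemma 1 (Monotonicity of the tangent sum).** *Let $r$ be admissible. For every $k\ge0$, we have $x_i^k\in\mathcal C_i$ for all $i$, and*

$$T(\mathbf x^{k+1},z)\ge T(\mathbf x^k,z)+(1-\sigma)\Delta(\mathbf x^k)\tag{10}$$

*whenever $\|z-x_i^k\|\le R_i+r$ for all $i$. By (5), this includes every $z$ in the ball $\mathcal B=\{z:\|z-x^*\|\le r\}$.*

*Proof.* See Appendix A.

To express the consequences in the terms of [1], put

$$\kappa_i=2\Theta_i-\theta_i+L_iR_i,\qquad m_i=|\mathcal N_i|\max_{j\in\mathcal N_i}\alpha_{ij}\Gamma_{ij},\qquad\rho_i=\frac{\theta_i^2}{2m_i}-\frac{\kappa_i}2.\tag{11}$$

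The numbers $\rho_i$ are all positive exactly when

$$\alpha_{ij}\Gamma_{ij}<\frac{\theta_i^2}{|\mathcal N_i|\kappa_i}\qquad\forall i\in\mathcal V,\ j\in\mathcal N_i.\tag{12}$$

**Theorem 1 (Convergence to a nearly optimal consensus).** *If $r$ is admissible, then $\mathbf x^k$ converges to a consensus $\tilde{\mathbf x}=[\tilde x;\dots;\tilde x]$, and*

$$\mu\|\tilde x-x^*\|\le\|\nabla f(\tilde x)\|\le V_0/r.\tag{13}$$

*If (12) holds, then an admissible radius exists, and*

$$\|\tilde{\mathbf x}-\mathbf x^*\|\le\max_i\frac{L_i}{\rho_i}\cdot\frac{\sqrt N\,V_0}{2\mu}.\tag{14}$$

*Proof.* See Appendix B.

Any prescribed accuracy can therefore be reached by taking small enough steps.

**Theorem 2 (Prescribed accuracy).** *Let $\epsilon>0$, $\eta_i=|\mathcal N_i|L_i\sqrt NV_0/(\theta_i^2\mu)$, and $\tilde\eta_i=|\mathcal N_i|\kappa_i/\theta_i^2$. If*

$$\alpha_{ij}\Gamma_{ij}<\frac{\epsilon}{\eta_i+\tilde\eta_i\epsilon}\qquad\forall i\in\mathcal V,\ j\in\mathcal N_i,\tag{15}$$

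*then $\lim_{k\to\infty}\|\mathbf x^k-\mathbf x^*\|$ exists and is less than $\epsilon$.*

*Proof.* See Appendix C.

The main theorem of [1] concerns linear coupling, for which we take the smallest valid constant $\Gamma_{ij}=1$. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the smallest and largest step-sizes, and set

$$a=\frac{\alpha_{\min}\lambda_2}{\Theta},\qquad b=\frac{\alpha_{\max}\lambda_{\max}}{\theta},\qquad q=\max\{b-1,\ 1-a\}.$$

**Theorem 3 (Explicit linear rate and error bound).** *Let $g_{ij}(x)=\frac12x^Tx$ on every link. If (12) holds and $\alpha_{\max}<\theta/\max_i|\mathcal N_i|$, then $0\le q<1$, and there is a consensus $\tilde{\mathbf x}$ that satisfies (14) and*

$$\|\mathbf x^k-\tilde{\mathbf x}\|\le\frac{\alpha_{\max}\lambda_{\max}}{\theta(1-q)}\,\|\mathbf x^0\|\,q^k\qquad\forall k\ge0.\tag{16}$$

*Proof.* See Appendix D.

**Remark 1.** Theorems 1–3 contain Theorems 1–3 of [1], respectively. That paper caps the step-sizes by a number $\bar\alpha$, enlarges each $\mathcal C_i$ accordingly, and takes constants $\theta_i'\le\theta_i$, $\Theta_i'\ge\Theta_i$, $L_i'\ge L_i$ on the enlarged set. Its step-size conditions are (12) and (15) with $\kappa_i$ replaced by $2\Theta_i'-\theta_i'+L_i'R_i\ge\kappa_i$, so they imply ours. Its $\tilde\rho_i$ is our $\rho_i$ with $\Gamma_{ij}=1$.

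**Remark 2.** The statement in [1] has $q\in(0,1)$. Since $a\le b$, we do have $q>0$ unless $a=b=1$. This harmless exception occurs, for example, with two nodes, $f_i(x)=\frac12\|x-c_i\|^2$, and $\alpha_{12}=\frac12$.

Wei *et al.* remark without proof that linear convergence extends to general coupling functions. Lemma 1 yields such an extension as well. It is not needed for Theorems 1–3.

**Proposition 1 (Linear rate for general coupling).** *Let $r$ be admissible, $\lambda=\lambda_2\min_{\{i,j\}\in\mathcal E}\alpha_{ij}\gamma_{ij}$, and $\bar\Theta=\max_i\bar\Theta_i$. Then $\|\mathbf x^k-\tilde{\mathbf x}\|=O(p^k)$ for every $p\in(0,1)$ with $p^2\ge1-2(1-\sigma)\lambda/\bar\Theta$.*

*Proof.* See Appendix E.

### A. Comparison with the Existing Proof

At $z=x^*$, inequality (10) says that $V$ does not increase, which is the monotonicity used in [1] and [2]. Letting $z$ vary costs nothing, because the first-order change of $T$ along a DEAN step does not depend on $z$. Table I lists what the new argument removes.

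| Task | Proof in [1] | Present proof |
|---|---|---|
| Descent and boundedness | A priori step bound, enlarged sets, and a three-term expansion estimated with two families of constants | One derivative along the step, and continuity |
| Error bound | Drift estimate for the gradient sum, a further descent inequality, summation, and comparison with the average iterate | Slope of an affine function on a ball |
| Existence of the limit | Cauchy criterion, for linear coupling | Monotone convergence, for every coupling |
| Explicit rate $q$ | Change of variables, with a pseudoinverse and projections | The same change of variables, on an invariant subspace |

*Table I. Ingredients of the two proofs.*

## V. Conclusion

The convergence of DEAN and the size of its error are both explained by the rise of the tangent sum on a ball around the minimizer. The step-sizes determine the radius of the ball, and the reciprocal of that radius controls the error. Only the explicit factor $q$ calls for an additional argument, which is a short eigenvalue estimate.

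## Appendix

### A. Proof of Lemma 1

Assume inductively that $V(\mathbf x^k)\le V_0$, so that $x_i^k\in\mathcal C_i$ for all $i$. It suffices to prove (10), since the case $z=x^*$ then gives $V(\mathbf x^{k+1})\le V_0$.

Write $\mathbf x=\mathbf x^k$ and $\mathbf d=\mathbf x^{k+1}-\mathbf x^k$, and drop the argument $\mathbf x$ from $\phi_{ij}$, $e_{ij}$, and $\Delta$. If $\Delta=0$, then $\mathbf d=0$ and (10) is trivial, so assume $\Delta>0$. Put $B_i(t)=\nabla^2f_i(x_i+td_i)$. By (4), $B_i(0)d_i=\sum_{j\in\mathcal N_i}\alpha_{ij}\phi_{ij}$. Since $\phi_{ji}=-\phi_{ij}$, pairing the two ends of each link gives

$$\sum_id_i^TB_i(0)(z-x_i)=\Delta\qquad\forall z\in\mathbb R^n.\tag{17}$$

By (1), $\phi_{ij}=A(x_j-x_i)$ for a symmetric $A$ with $A^2\preceq\Gamma_{ij}A$. Hence $\|\alpha_{ij}\phi_{ij}\|^2\le\alpha_{ij}\Gamma_{ij}e_{ij}$, and the Cauchy–Schwarz inequality yields

$$\theta_i^2\|d_i\|^2\le\|B_i(0)d_i\|^2\le\Big(\sum_{j\in\mathcal N_i}\sqrt{\alpha_{ij}\Gamma_{ij}e_{ij}}\Big)^2\le w_i\sum_{j\in\mathcal N_i}e_{ij}.$$

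Summing over the nodes counts each link twice, so (9) gives

$$\sum_i\big(\Theta_i+L_i(R_i+r)\big)\|d_i\|^2\le2\sigma\Delta.\tag{18}$$

Now differentiate (6) along the step and use (17):

$$\begin{aligned}\frac{d}{dt}T(\mathbf x+t\mathbf d,z)&=\sum_id_i^TB_i(t)(z-x_i-td_i)\\&=\Delta+\sum_id_i^T\big(B_i(t)-B_i(0)\big)(z-x_i)-t\sum_id_i^TB_i(t)d_i.\end{aligned}\tag{19}$$

Let $\tau$ be the largest number in $[0,1]$ such that $V(\mathbf x+t\mathbf d)\le V_0$ for all $t\in[0,\tau]$. By (7) and (19), $V(\mathbf x+t\mathbf d)$ has derivative $-\Delta<0$ at $t=0$, so $\tau>0$.

For $t\in[0,\tau]$ we have $x_i+td_i\in\mathcal C_i$, and therefore $\|B_i(t)-B_i(0)\|\le L_it\|d_i\|$ and $B_i(t)\preceq\Theta_iI$. If $\|z-x_i\|\le R_i+r$ for all $i$, then (18) shows that (19) is at least $(1-2\sigma t)\Delta$. Integrating,

$$T(\mathbf x+\tau\mathbf d,z)-T(\mathbf x,z)\ge\tau(1-\sigma\tau)\Delta>0.\tag{20}$$

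Taking $z=x^*$ gives $V(\mathbf x+\tau\mathbf d)<V_0$. By continuity and the maximality of $\tau$, this forces $\tau=1$, and (20) becomes (10). ∎

### B. Proof of Theorem 1

For $z\in\mathcal B$, the sequence $T(\mathbf x^k,z)$ is nondecreasing and bounded above by $f(z)$. It thus has a limit $T_\infty(z)$, and (10) gives $\Delta(\mathbf x^k)\to0$. Every cluster point of the bounded sequence $\mathbf x^k$ is therefore a consensus $[y;\dots;y]$, and passing to the limit in (6) gives

$$T_\infty(z)=f(y)+\nabla f(y)^T(z-y)\qquad\forall z\in\mathcal B.$$

Since $r>0$, the function $T_\infty$ determines $\nabla f(y)$, which determines $y$ by strict convexity. There is thus only one cluster point $\tilde{\mathbf x}$, and $\mathbf x^k\to\tilde{\mathbf x}$.

By (7), for every $z\in\mathcal B$,

$$f(x^*)-V_0\le T_\infty(z)=T_\infty(x^*)+\nabla f(\tilde x)^T(z-x^*)\le f(x^*)+\nabla f(\tilde x)^T(z-x^*).$$

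Minimizing over $\mathcal B$ gives $r\|\nabla f(\tilde x)\|\le V_0$. The other half of (13) follows from (1), since $\nabla f(x^*)=0$ and $\nabla^2f\succeq\mu I$ on the segment joining $x^*,\tilde x\in\mathcal C_1$.

Finally, suppose (12) holds. Every $r>0$ with $1/r>\max_iL_i/(2\rho_i)$ is admissible, because

$$w_i(\Theta_i+L_iR_i+L_ir)\le m_i(\kappa_i+L_ir)<m_i(\kappa_i+2\rho_i)=\theta_i^2.$$

Letting $1/r$ decrease to $\max_iL_i/(2\rho_i)$ in (13) proves (14). ∎

### C. Proof of Theorem 2

Condition (15) rearranges to $L_i\sqrt NV_0/(2\mu)<\epsilon\rho_i$ for all $i$. Hence every $\rho_i$ is positive, Theorem 1 applies, and the right-hand side of (14) is less than $\epsilon$. ∎

### D. Proof of Theorem 3

Theorem 1 supplies the limit $\tilde{\mathbf x}$ and the bound (14). Since $\lambda_{\max}\le2\max_i|\mathcal N_i|$, we have $0<a\le b<2$, and so $0\le q<1$.

Let $H$ be the symmetric matrix with $\mathbf x^TH\mathbf x=\sum_{\{i,j\}\in\mathcal E}\alpha_{ij}\|x_i-x_j\|^2$. Comparison with the unweighted form places its nonzero eigenvalues in $[\alpha_{\min}\lambda_2,\ \alpha_{\max}\lambda_{\max}]$. Iteration (4) reads $\mathbf x^{k+1}=\mathbf x^k-P_kH\mathbf x^k$, where $P_k$ is the block-diagonal matrix of inverse Hessians. By Lemma 1, $I/\Theta\preceq P_k\preceq I/\theta$.

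Following [1], set $\mathbf y^k=H^{1/2}\mathbf x^k\in\operatorname{range}H$. Then

$$\mathbf y^{k+1}=(I-Q_k)\mathbf y^k,\qquad H/\Theta\preceq Q_k:=H^{1/2}P_kH^{1/2}\preceq H/\theta.$$

The symmetric matrix $Q_k$ maps $\operatorname{range}H$ into itself, and its eigenvalues on that subspace lie in $[a,b]$. Hence $\|\mathbf y^k\|\le q^k\|\mathbf y^0\|$, and

$$\|\mathbf x^{k+1}-\mathbf x^k\|=\|P_kH^{1/2}\mathbf y^k\|\le\frac{\|H\|}{\theta}\|\mathbf x^0\|q^k\le b\|\mathbf x^0\|q^k.$$

Summing from $k$ onward gives (16). ∎

### E. Proof of Proposition 1

We test (10) at the network average, the comparison point used in [2, Theorem 2]. Take $k$ so large that $\|x_i^\ell-\tilde x\|\le r/2$ for all $i$ and all $\ell\ge k$, and let $z=\frac1N\sum_ix_i^k$. Then $\|z-x_i^\ell\|\le r$, so (10) applies to $z$ at every iteration $\ell\ge k$.

Put $S_k=\sum_{\ell\ge k}\Delta(\mathbf x^\ell)$. Summing (10) and using (7) and (2), we obtain

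$$(1-\sigma)S_k\le f(z)-T(\mathbf x^k,z)\le\frac{\bar\Theta}2\sum_i\|x_i^k-z\|^2\le\frac{\bar\Theta}{2\lambda}\Delta(\mathbf x^k).$$

The last step uses $e_{ij}(\mathbf x^k)\ge\alpha_{ij}\gamma_{ij}\|x_i^k-x_j^k\|^2$ and the variational characterization of $\lambda_2$. Since $\Delta(\mathbf x^k)=S_k-S_{k+1}$, it follows that $S_{k+1}\le p^2S_k$ for all large $k$. By (18), $\theta\|\mathbf x^{k+1}-\mathbf x^k\|^2\le2S_k=O(p^{2k})$. Summing the step lengths from $k$ onward completes the proof. ∎
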